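# Near-Optimal Online Recalibration When Forecasts Determine the Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk score often decides who gets tested, and hence which outcomes are ever seen. We study online recalibration in this situation. The task is to turn arbitrary base forecasts into forecasts that are nearly as accurate in squared loss and are calibrated on all rounds, observed or not.

For any fixed number of classes and every known feedback mechanism with finitely many signals, we determine, up to a factor $O(\log(1/\epsilon))$, how many rounds are needed to bring the expected squared calibration error and the expected excess loss down to $\epsilon^2$. The answer is an explicit integral of the price of Fisher information. For binary outcomes it is $\epsilon^{-3}$ when all labels are seen and $\epsilon^{-5}$ when they are seen only above a fixed threshold. Every exponent in between occurs.

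For mechanisms with a blind spot, such as threshold testing, we also determine the horizon for every smaller excess loss, up to polylogarithmic factors. Under threshold testing, a small constant calibration error over $T$ rounds costs total expected regret about $T^{1/3}$ against adaptive adversaries, but only polylogarithmic regret on fixed sequences.

---

A clinic that orders a biopsy whenever the predicted risk exceeds 20% learns whether its 60% forecasts are right. It learns nothing about its 5% forecasts, although those are the ones on which patients are sent home. This difficulty is known as *verification bias* in medicine [1] and as the *selective labels* problem in machine learning [2]. A forecaster can obtain a missing label only by overstating a risk, which damages both its accuracy and its calibration.

When every outcome is revealed, calibration is possible on any sequence [3]. Kuleshov and Ermon [4], motivated by medical diagnosis, showed that it can be added to any online forecaster at little cost in accuracy. Their rates were improved in [5], and related guarantees are studied as *calibeating* [6, 7]. Hu, Tian and Yang [8] proved that for binary outcomes $\Theta(\epsilon^{-3})$ rounds are necessary and sufficient for $\ell_1$ calibration error $\epsilon$ and excess loss $\epsilon^2$, with a further logarithmic factor sufficient for $\ell_2$ error. All these methods use every label. Work on apple tasting [9] and partial monitoring [10, 11] handles missing labels, but its sharp rates concern regret or approachability with a fixed finite set of actions. In recalibration the set of forecasts must be refined as $\epsilon$ shrinks, and this affects the exponent.

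Here, we let the feedback depend on the announced forecast in any known way, and we give one formula for the minimax horizon (Theorem 1). It covers threshold and randomized testing, imperfect tests, and confirmation of one diagnosis among several. The $\epsilon^{-3}$ rate of [8] is, up to the logarithm, its simplest case. We then show that when very little excess loss is allowed, it matters whether the adversary reacts to the tests (Theorem 2).

**Online Learning With Selective Feedback** Fix $m\ge1$. Outcomes are the $m+1$ vertices of the probability simplex $\Delta\subset\mathbb R^{m+1}$. Norms are Euclidean, and $H$ is the space of vectors whose coordinates sum to zero. A *mechanism* $Q$ assigns to each forecast $p\in\Delta$ and outcome $y$ a distribution $Q_p(\cdot\mid y)$ on a finite set of signals. It is known to the algorithm, and we assume only that it is measurable in $p$. For a vector $v$ we write $Q_pv(s)=\sum_y v_yQ_p(s\mid y)$.

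In round $t=1,\dots,T$, Nature fixes a base forecast $q_t\in\Delta$ and an outcome $y_t$, and reveals $q_t$. The algorithm announces $p_t\in\Delta$ and sees only a signal drawn from $Q_{p_t}(\cdot\mid y_t)$. An *adaptive* Nature sees all earlier forecasts and signals. An *oblivious* Nature fixes the sequence in advance.

With $n_p$ the number of rounds in which $p$ is announced, let
$$\mathrm{Cal}(p)=\sum_{p:\,n_p>0}\frac1{n_p}\Big\|\sum_{t:\,p_t=p}(y_t-p)\Big\|^2,\qquad \mathrm{Reg}(p)=\sum_t\big(\|y_t-p_t\|^2-\|y_t-q_t\|^2\big).$$
We use the same notation for other forecast sequences. For $m=1$, these quantities divided by $2T$ are the two criteria of [4]. An algorithm is *$(\alpha,\beta)$-accurate* against a class of adversaries if $\mathbb E\,\mathrm{Cal}(p)\le\alpha^2T$ and $\mathbb E\,\mathrm{Reg}(p)\le\beta T$ against each of them.

The $\ell_1$ error $\mathrm{Cal}_1(p)=\sum_p\|\sum_{t:p_t=p}(y_t-p)\|$ is at most $\sqrt{T\,\mathrm{Cal}(p)}$. We will also use the identity
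$$\mathrm{Cal}(p)=\max_{f:\Delta\to\Delta}\sum_t\big(\|y_t-p_t\|^2-\|y_t-f(p_t)\|^2\big).\tag{1}$$
It shows that Cal is subadditive over any partition of the rounds, and that adding or deleting a round changes it by at most 2.

**The Price of Information** For $\mu$ in the interior of $\Delta$ and a unit vector $u\in H$, the Fisher information that forecast $p$ provides in direction $u$ is
$$I_p(\mu,u)=\sum_s\frac{(Q_pu(s))^2}{Q_p\mu(s)}\ \le\ \frac1{\min_y\mu_y}.\tag{2}$$
The sum omits signals of probability zero, and the bound follows from Cauchy–Schwarz. If the true risk is $\mu$, announcing $p$ costs $\|p-\mu\|^2$ in loss. We also charge $\epsilon^2$ for using up a round. The *price of information* in the hardest direction, and the resulting horizon, are
$$c_\epsilon(\mu)=\sup_u\,\inf_{p\in\Delta}\frac{\|p-\mu\|^2+\epsilon^2}{I_p(\mu,u)},\qquad\qquad \Lambda(\epsilon)=\epsilon^{-(m+4)}\int_\Delta c_\epsilon(\mu)\,d\mu,$$
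where $d\mu$ is the uniform distribution. Ratios of regret to information are familiar from bandit problems [12].

**Theorem 1.** *There are $c_0,C_0,\epsilon_0>0$, depending only on $m$, such that the following hold for every mechanism and every $\epsilon\le\epsilon_0$.*

*(a) If $T\ge C_0\Lambda(\epsilon)\ln(1/\epsilon)$, then Algorithm 1, at a suitable resolution, is $(\epsilon,\epsilon^2)$-accurate against adaptive adversaries.*

*(b) If $T\le c_0\Lambda(\epsilon)$, then no algorithm is $(\epsilon,\epsilon^2)$-accurate against oblivious adversaries.*

Call $Q$ *identifiable* if no unit $u\in H$ has $Q_pu=0$ for all $p$. If $Q$ is not identifiable, then $\Lambda=\infty$. If it is, some $m$ of the maps $Q_p$ have no common kernel in $H$. Since $I_p(\mu,u)\ge\|Q_pu\|^2$, the price is then bounded and $\Lambda(\epsilon)=O_Q(\epsilon^{-(m+4)})$.

We say that $Q$ has a *blind spot* if some unit $u\in H$ has $Q_pu=0$ for all $p$ in a nonempty open subset of $\Delta$. For these mechanisms we can separate the two criteria.

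**Theorem 2.** *Let $Q$ be identifiable and have a blind spot. For $0<\beta\le\alpha^2$ put*
$$T_{\rm ad}=\alpha^{-2}\beta^{-1-m/2},\qquad T_{\rm ob}=\alpha^{-4}\beta^{-m/2}+\alpha^{-2}\beta^{-1}.$$
*There are $c_1,C_1,\alpha_0>0$, depending on $Q$, such that for $\alpha\le\alpha_0$ and $T\ge3$, $(\alpha,\beta)$-accuracy against adaptive adversaries is achievable if $T\ge C_1T_{\rm ad}\ln^{C_1}T$ and impossible if $T\le c_1T_{\rm ad}$. The same holds against oblivious adversaries with $T_{\rm ob}$ in place of $T_{\rm ad}$.*

All our lower bounds hold even if the calibration requirement is weakened to $\mathbb E\,\mathrm{Cal}_1(p)\le\alpha T$. Below, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$, except in the proof of Theorem 2, where they may depend on $Q$.

**Online Recalibration** Our algorithm first picks a *target* on a grid. It then perturbs the target to buy information at the best available price. For $N\ge m+1$ and resolution $h=1/N$, let $G$ be the set of points of $\Delta$ whose coordinates are positive multiples of $h$. Put $A=(m+2)^2$.

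**Lemma 1.** *(i) Every $\mu\in\Delta$ has a $g\in G$ with $\|\mu-g\|\le Ah$ and $\mu\le Ag$ coordinatewise.*

*(ii) $\sum_{g\in G}c_h(g)\asymp h^4\Lambda(h)$ and $|G|\lesssim h^2\Lambda(h)$. Also $\Lambda(\epsilon')\asymp\Lambda(\epsilon)$ whenever $\epsilon'\asymp\epsilon$.*

*Proof.* (i) Take $k_y=\lfloor(N-m-1)\mu_y\rfloor+1$, increase one coordinate so that the sum is $N$, and set $g=hk$. Then $|\mu_y-g_y|\le(m+2)h$ and $g_y\ge h$, which gives both claims.

(ii) The function $\sqrt{\|p-\mu\|^2+h^2}$ is 1-Lipschitz in $\mu$ and at least $h$. Hence, if $\mu\le a\mu'$ and $\|\mu-\mu'\|\le a'h$, then
$$c_h(\mu)\le a(1+a')^2c_h(\mu').$$
In particular $c_h$ is continuous or identically infinite. With (i), this comparison gives $\int c_h\lesssim h^m\sum_gc_h(g)$.

For the reverse bound, the balls of radius $h/2$ around the points of $G$ are disjoint and lie in $\Delta$. On the ball around $g$ we have $g\le2\mu$, so $c_h(g)\lesssim c_h(\mu)$.

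By (2), $\int c_h\gtrsim h^2$, so $h^2\Lambda(h)\gtrsim h^{-m}\gtrsim|G|$. Finally, $c_{\epsilon'}\le c_\epsilon\le(\epsilon/\epsilon')^2c_{\epsilon'}$ for $\epsilon'\le\epsilon$. ∎

A *design at $g$ with variance $V_g\ge1$* is a randomized rule that announces a forecast and computes, from its coins and the signal, a vector $\hat r\in H$ such that
$$\mathbb E[\hat r\mid y]=y-g\ \text{ for every }y,\qquad \sum_yg_y\,\mathbb E[\|\hat r\|^2\mid y]\le V_g.\tag{3}$$
The next lemma uses a standard duality from optimal experimental design [13].

**Lemma 2.** *If $c_h(g)<\infty$, there is a design at $g$ with $V_g=1+2m^2c_h(g)/h^2$. Its forecast is drawn from a distribution $\xi_g$ with $O(1)$ atoms and $\sum_p\xi_g(p)\|p-g\|^2\le h^2$.*

*Proof.* Let $M_p$ be the matrix on $H$ of the quadratic form $I_p(g,\cdot)$, and let $\omega_p=h^2/(\|p-g\|^2+h^2)$. The matrices $\omega_pM_p$ are bounded by (2).

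Every positive semidefinite $\Sigma$ of trace one satisfies $\Sigma\succeq uu^\top/m$ for some unit $u$. Hence $\sup_p\langle\Sigma,\omega_pM_p\rangle\ge h^2/(m\,c_h(g))$. By the minimax theorem and Carathéodory's theorem, some convex combination $\sum_i\lambda_i\omega_{p_i}M_{p_i}$ of $O(1)$ terms has smallest eigenvalue at least $h^2/(2m\,c_h(g))$.

Let $\xi_g$ put mass $\lambda_i\omega_{p_i}$ on $p_i$ and the rest on $g$. The distance bound follows from $\omega_p\|p-g\|^2\le h^2$. Put $M=\sum_p\xi_g(p)M_p$. For forecast $p$ and signal $s$, define $\ell\in H$ by $\langle\ell,u\rangle=Q_pu(s)/Q_pg(s)$. Since $\sum_sQ_pu(s)=0$, we have $\mathbb E[\ell\mid y]=M(y-g)$. When $y\sim g$, we also have $\mathbb E\,\ell\ell^\top=M$. So $\hat r=M^{-1}\ell$ is unbiased, and its second moment under $g$ is $\operatorname{tr}M^{-1}\le2m^2c_h(g)/h^2$. ∎

Let $S=\sum_gV_g$. For these designs, Lemma 1 gives $S\lesssim h^2\Lambda(h)$. Put $W=12AS$ and
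$$\Phi(R)=R\ \text{ for }R\ge0,\qquad \Phi(R)=-W\ln(1-R/W)\ \text{ for }R<0.$$
This function is convex and increasing, and $\Phi(R)\ge R$. Its derivative $W/(W+\max(-R,0))$ lies in $(0,1]$ and satisfies $|\Phi'(R+x)-\Phi'(R)|\le\Phi'(R)|x|/W$. Therefore
$$\Phi(R+x)\le\Phi(R)+\Phi'(R)\big(x+x^2/(2W)\big)\quad\text{for all real }x.\tag{4}$$
It matters that (4) holds for jumps of any size, because (3) controls only a second moment.

---

**Algorithm 1** Recalibration with selective feedback

**Require:** Resolution $h$, the designs of Lemma 2, base forecasts $(q_t)$.

Set $D_g=V_g$ and $\hat B_g=0$ for $g\in G$, and $Y=\hat R=0$. Write $\Psi=Y+\sum_g\|\hat B_g\|^2/D_g$.

**for** $t=1,2,\dots$ **do**

1. For each $g$ and $y$, compute the expected increase of $\Psi+\Phi(\hat R)$ in steps 3–4 if the target is $g$ and the outcome is $y$. Subtract $2AV_g/(D_g+1)$ and call the result $L_t(g,y)$.
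2. Draw the target $g=g_t$ from a distribution on $G$ that minimizes $\max_y\mathbb E\,L_t(g,y)$.
3. Run the design at $g$: announce $p_t$, observe the signal, and compute $\hat r$.
4. Add $1$ to $D_g$ and $\hat r$ to $\hat B_g$. Then add $\|\hat r\|^2/D_g$ to $Y$, and add $2\langle\hat r,q_t-g\rangle-\|q_t-g\|^2$ to $\hat R$.

**end for**

---

Step 2 is a linear program with $O(h^{-m})$ variables. The one-step minimax choice and the quadratic potential follow [6, 14].

The additional difficulty here is that (3) bounds the variance only when outcomes are distributed like the target. For a rare outcome, the variance can be $1/h$ times larger. The term $Y$ handles this by making the variance one of the quantities that step 2 controls. The next two lemmas hold for any designs satisfying (3).

**Lemma 3.** *Let $\mu$ and $g$ be as in Lemma 1(i). If the target is $g$ and $y\sim\mu$, then the expected increase of $\Psi$ is at most $A^2h^2+2AV_g/(D_g+1)$, and that of $\Phi(\hat R)$ is at most $2A^2h^2$.*

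*Proof.* By (3), $\mathbb E\hat r=d:=\mu-g$ and $\mathbb E\|\hat r\|^2\le AV_g$. The first claim follows from
$$\frac{\mathbb E\|\hat B_g+\hat r\|^2}{D_g+1}\le\frac{\|\hat B_g+d\|^2+AV_g}{D_g+1}\le\frac{\|\hat B_g\|^2}{D_g}+\|d\|^2+\frac{AV_g}{D_g+1},$$
together with the bound $AV_g/(D_g+1)$ on the expected increase of $Y$.

For the second claim, let $x$ be the increment of $\hat R$ and let $z=\|q_t-g\|^2\le2$. Then $\mathbb Ex\le2\|d\|^2-z/2$ and $\mathbb Ex^2\le8AV_gz+2z^2\le Wz$. Now apply (4). ∎

Let $n_g$ count the rounds with target $g$, and let $B_g$ be the sum of $y_t-g$ over them. By concavity, the terms subtracted in step 1 over at most $T$ rounds add up to at most
$$2A\sum_gV_g\ln(1+n_g/V_g)\le2AS\ln(1+T/S).\tag{5}$$

**Lemma 4.** *For any rule of choosing targets, at any bounded stopping time, the targets satisfy $\mathbb E\,\mathrm{Cal}(g)\le4\,\mathbb E\Psi+2S$.*

*Proof.* Given the past, $y_t$ and $g_t$, the increment of $B_g-\hat B_g$ has mean zero and second moment at most that of $\hat r$. Hence $\sum_g\|B_g-\hat B_g\|^2/D_g-Y$ is a supermartingale, and so $\mathbb E\sum_g\|B_g\|^2/D_g\le2\,\mathbb E\Psi$.

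If $n_g\ge V_g$, then $\|B_g\|^2/n_g\le2\|B_g\|^2/D_g$. Otherwise the contribution of $g$ is at most $2n_g\le2V_g$. ∎

**Lemma 5.** *For every $T$ and every adaptive adversary, Algorithm 1 has both $\mathbb E\,\mathrm{Cal}(p)$ and $\mathbb E\,\mathrm{Reg}(p)$ at most $O(\mathcal E)$, where $\mathcal E=h^2T+S\ln(e+T/S)$.*

*Proof. The targets.* By Lemma 3 and the minimax theorem, the value in step 2 is at most $3A^2h^2$. Summing and using (5) gives $\mathbb E\Psi+\mathbb E\Phi(\hat R)\le O(\mathcal E)$.

By unbiasedness, $\mathbb E\hat R=\mathbb E\,\mathrm{Reg}(g)\ge-2T$. Since $\Psi\ge0$ and $\Phi(R)\ge R$, we get $\mathbb E\,\mathrm{Reg}(g)\le O(\mathcal E)$. By Jensen's inequality, $\mathbb E\Phi(\hat R)\ge-W\ln(1+2T/W)$. So $\mathbb E\Psi\lesssim\mathcal E$, and Lemma 4 gives $\mathbb E\,\mathrm{Cal}(g)\lesssim\mathcal E$.

*Regret of the announced forecasts.* The mean $\bar p_g$ of $\xi_g$ is within $h$ of $g$. Hence
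$$\mathbb E[\mathrm{Reg}(p)-\mathrm{Reg}(g)]\le h^2T-2\,\mathbb E\sum_g\langle B_g,\bar p_g-g\rangle\le2h^2T+\mathbb E\,\mathrm{Cal}(g).$$

*Calibration of the announced forecasts.* Let $n_{g,p}$ and $B_{g,p}$ be the count and the sum of $y_t-g$ over rounds with target $g$ and forecast $p$. By subadditivity,
$$\mathrm{Cal}(p)\le2\sum_t\|p_t-g_t\|^2+2\sum_{g,p}\|B_{g,p}\|^2/n_{g,p}.$$
The first sum has expectation at most $h^2T$.

Fix a pair $(g,p)$, and write $\xi=\xi_g(p)$, $\nu=1+\xi n_g$ and $\zeta=B_{g,p}-\xi B_g$. If $n_{g,p}\ge\nu/2$, the pair's term is at most $2\|B_{g,p}\|^2/\nu$. Otherwise it is at most $2n_{g,p}\le\nu\le4(\nu-n_{g,p})^2/\nu$. In both cases it is at most
$$4\xi\,\frac{\|B_g\|^2}{n_g}+4\,\frac{\|\zeta\|^2+(\nu-n_{g,p})^2}{\nu}.$$
The first terms sum to $4\,\mathrm{Cal}(g)$.

The processes $\zeta$ and $\nu-n_{g,p}$ are martingales. In a round with target $g$, their conditional variances are at most $2\xi$ and $\xi$, while $\nu$ grows by $\xi$. So the last fraction has expectation at most $1+3\,\mathbb E\ln\nu$. There are $O(S)$ pairs and $\sum(\nu-1)=T$. By concavity, these expectations sum to $O(S\ln(e+T/S))$. ∎

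*Proof of Theorem 1(a).* Take $h\asymp\epsilon$ small enough that the $h^2T$ part of Lemma 5 is at most $\epsilon^2T/2$. Then $S\lesssim\epsilon^2\Lambda(\epsilon)$, so $T/S\gtrsim C_0\epsilon^{-2}\ln(1/\epsilon)$. Since $\ln(e+x)/x$ is decreasing, the other part is also at most $\epsilon^2T/2$ when $C_0$ is large. ∎

**Lower Bounds** We hide an independent bias behind each value of the base forecast, and present each value with frequency proportional to its price. Small regret keeps the algorithm close to the base forecast, and this limits what it can learn. The argument is of Assouad's type. Grids of base forecasts were used for full feedback in [8, 15].

Take a finite set of interior points $g$ at pairwise distance at least $2w$. Take unit vectors $u_g\in H$ and numbers $c_g>0$, $\lambda\ge0$ such that
$$I_p(g,u_g)\le(\|p-g\|^2+\lambda)/c_g\quad\text{for all }p.\tag{6}$$
Let $Z=\sum_gc_g$. Draw the $q_t$ independently with $\Pr(q_t=g)=c_g/Z$, and draw independent uniform signs $\sigma_g$. Let $\bar\sigma_t$ be the posterior mean of $\sigma_{q_t}$ given $q_t$ and the earlier base forecasts, forecasts and signals. For $\chi\in\{0,1\}$ and $\delta>0$, draw $y_t$ from
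$$\mu_t=q_t+\delta(\sigma_{q_t}-\chi\bar\sigma_t)\,u_{q_t}.$$
The parameters will always ensure $\mu_t\in\Delta$.

For $\chi=0$ the adversary is oblivious. For $\chi=1$ it is adaptive, and it subtracts whatever the algorithm has learned, much like the informed trader of Kyle [16]. Put
$$X=\mathbb E\sum_t\|p_t-q_t\|^2,\qquad U=\mathbb E\sum_t\bar\sigma_t^2.$$

**Lemma 6.** *For every algorithm:*

*(i) $U\le8\delta^2T(X+\lambda T)/Z$.*

*(ii) $\mathbb E\,\mathrm{Reg}(p)\ge X/2-2\delta^2U$ if $\chi=0$, and $\mathbb E\,\mathrm{Reg}(p)=X$ if $\chi=1$.*

*(iii) $\mathbb E\,\mathrm{Cal}_1(p)\ge\delta T-\chi\delta U-4\delta X/w^2-\sqrt{TX}$.*

*Proof.* (i) The likelihood of the algorithm's observations factorizes over $g$. So the signs remain independent given these observations and the algorithm's coins, and only rounds with $q_t=g$ carry information about $\sigma_g$.

In such a round, the conditional mutual information is at most the expected $\chi^2$-divergence of $Q_{p_t}\mu_t$ from $Q_{p_t}g$. This is at most $4\delta^2I_{p_t}(g,u_g)$. By the chain rule, Pinsker's inequality and (6), the expected squared posterior mean of $\sigma_g$ at any time is at most
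$$\frac{8\delta^2}{c_g}\,\mathbb E\sum_{t:\,q_t=g}\big(\|p_t-g\|^2+\lambda\big).$$
Each $q_t$ is independent of the past. Multiplying by $c_g/Z$ and summing over $g$ and the $T$ rounds proves (i).

(ii) Given the algorithm's information, $y_t$ has mean $q_t+(1-\chi)\delta\bar\sigma_tu_{q_t}$. So the round's expected regret is
$$\|p_t-q_t\|^2-2(1-\chi)\delta\bar\sigma_t\langle u_{q_t},p_t-q_t\rangle.$$
For $\chi=0$, use $2ab\le a^2/2+2b^2$.

(iii) Let $f(p)=\sigma_gu_g$ if $\|p-g\|<w$, and let $f(p)=0$ if there is no such $g$. Since $\|f\|\le1$,
$$\mathbb E\,\mathrm{Cal}_1(p)\ge\mathbb E\sum_t\langle f(p_t),y_t-p_t\rangle=\mathbb E\sum_t\langle f(p_t),\mu_t-p_t\rangle.$$
As $\|\mu_t-q_t\|\le2\delta$, each summand is at least
$$\delta(1-\chi\sigma_{q_t}\bar\sigma_t)-4\delta\,\mathbb I\{\|p_t-q_t\|\ge w\}-\|p_t-q_t\|.$$
Now use $\mathbb E\,\sigma_{q_t}\bar\sigma_t=\mathbb E\,\bar\sigma_t^2$, Markov's inequality and Cauchy–Schwarz. ∎

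*Proof of Theorem 1(b).* Use the grid $G$ with $N=\lfloor1/(100\epsilon)\rfloor$, and take $\chi=0$, $w=\delta=h/2$ and $\lambda=h^2$. By the definition of the price, we can satisfy (6) with $c_g=c_h(g)/2$, or with arbitrarily large $c_g$ if the price is infinite. By Lemma 1, $\eta:=h^4T/Z\le10^{-4}$ when $c_0$ is small.

An $(\epsilon,\epsilon^2)$-accurate algorithm meets its two bounds on average over our random sequence. By parts (i) and (ii),
$$10^{-4}h^2T\ge\mathbb E\,\mathrm{Reg}(p)\ge X/2-\eta(X+h^2T).$$
Thus $X\le h^2T/1600$. Part (iii) then gives $\mathbb E\,\mathrm{Cal}_1(p)\ge0.47\,hT>\epsilon T$, a contradiction. ∎

*Proof of the lower bounds in Theorem 2.* Choose $\mu_0$, $r$ and $u$ so that the closed ball of radius $2r$ around $\mu_0$ lies in the interior of $\Delta$ and $Q_pu=0$ on it. By (2), there is a constant $C_Q$ such that
$$I_p(\mu,u)\le C_Q\|p-g\|^2\quad\text{for all }p\text{ and all }\mu,g\text{ within }r\text{ of }\mu_0.\tag{7}$$
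Take $\delta=8\alpha$ and $w^2=32\beta$, with $\alpha_0$ small enough that $2\delta\le r$. Use $K\asymp\beta^{-m/2}$ points within $r$ of $\mu_0$, with $u_g=u$, $c_g=1/C_Q$ and $\lambda=0$. Lemma 6(i) gives $U\lesssim\alpha^2TX/K$. Suppose the algorithm is $(\alpha,\beta)$-accurate.

*Adaptive adversaries.* Take $\chi=1$, so that $X\le\beta T$. If $T$ is at most a small multiple of $K/(\alpha^2\beta)$, then $U\le T/4$. Lemma 6(iii) gives $\mathbb E\,\mathrm{Cal}_1(p)\ge4\alpha T$, a contradiction.

*Oblivious adversaries, first term.* Take $\chi=0$. If $T$ is at most a small multiple of $K/\alpha^4$, then $2\delta^2U\le X/4$, so $X\le4\beta T$. Lemma 6(iii) gives $\mathbb E\,\mathrm{Cal}_1(p)\ge2\alpha T$, a contradiction.

*Oblivious adversaries, second term.* Let $T$ be at most a small multiple of $1/(\alpha^2\beta)$. By the previous case we may assume $T\ge8/\alpha^2$. Let $q_t=\mu_0$, and compare i.i.d. outcomes from $\mu_0$ with i.i.d. outcomes from $\mu_1=\mu_0+\delta u$.

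Under $\mu_0$, the expected regret equals $\mathbb E\sum_t\|p_t-\mu_0\|^2$. So this sum is at most $4\beta T$ with probability at least $3/4$. By (7), the KL divergence between the laws of the algorithm's observations under $\mu_0$ and $\mu_1$ is at most $C_Q\delta^2\beta T$. Their total variation distance is therefore at most $1/8$.

Under $\mu_1$, Chebyshev's inequality gives $\sum_t\langle u,y_t-\mu_0\rangle\ge7\alpha T$ with probability at least $7/8$. So, under $\mu_1$, with probability at least $1/2$ we have $\mathrm{Cal}_1(p)\ge\|\sum_t(y_t-p_t)\|\ge5\alpha T$. This is again a contradiction. ∎

**Recalibration With Smaller Regret** It remains to prove the upper bounds in Theorem 2. Both algorithms work in phases. A phase ends only after substantial miscalibration has appeared, and the loss saved by exploiting it pays for a phase with twice the stakes.

Lemma 2 with $N=m+1$ gives a fixed randomized forecast from which we can compute a bounded unbiased estimate $\hat y$ of the outcome. We call a round that uses it a *probe*. By (1), turning a round into a probe changes Cal and Reg by $O(1)$.

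*Proof for adaptive adversaries.* Take $h\asymp\sqrt\beta$ and use the following design at $g$. With probability $\beta$, probe and set $\hat r=(\hat y-g)/\beta$. Otherwise announce $g$ and set $\hat r=0$. If $b\ge1$ bounds $\|\hat y-g\|$, then (3) holds with $V_g=V=b^2/\beta$. Hence $S\asymp\beta^{-1-m/2}$, and one round takes $\Psi$ to at most $2\Psi+3V$. Put
$$\Gamma=A^2h^2T+2AS\ln(1+T/S)+S.$$

Phase $j=0,1,\dots$ starts from the initial state of Algorithm 1 and ends as soon as $\Psi\ge4\Gamma$. Let $\kappa_j=2^j/\Gamma$, and let $\partial\Psi$ be the increase of $\Psi$ in the current round. We draw the target so that, for every $y$,
$$\mathbb E\Big[\|y-g\|^2-\|y-q_t\|^2+\kappa_j\Big(\partial\Psi-A^2h^2-\frac{2AV}{D_g+1}\Big)\Big]\le A^2h^2.$$
This is possible by the minimax theorem. Indeed, for $y\sim\mu$ and $g$ as in Lemma 1(i), the regret has mean at most $A^2h^2$, and the bracket multiplying $\kappa_j$ has mean at most zero by Lemma 3.

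By (5), that bracket sums to at least $3\Gamma$ over a completed phase, and to at least $-\Gamma$ over any phase. If $J$ is the last phase started, the weighted sum is at least $3(2^J-1)-2^J$. Therefore
$$\mathbb E\,\mathrm{Reg}(g)+\mathbb E\,2^{J+1}\le A^2h^2T+3.$$
Since $\mathrm{Reg}(g)\ge-2T$, this also gives $\mathbb EJ\lesssim\ln T$.

In every phase $\Psi\lesssim\Gamma$. Applying Lemma 4 conditionally on the start of each phase, and using subadditivity, we get $\mathbb E\,\mathrm{Cal}(g)\lesssim\Gamma\ln T$. After accounting for the probes,
$$\mathbb E\,\mathrm{Reg}(p)\le O(\beta T+1),\qquad \mathbb E\,\mathrm{Cal}(p)\lesssim\beta T\ln T+\beta^{-1-m/2}\ln^2T.$$
Running this procedure with $\beta/(C\ln T)$ in place of $\beta$, for a large constant $C$, proves the claim. ∎

On a fixed sequence we need not monitor every value of the base forecast. A random sample of the values shows whether intervention is needed, and Nature cannot react to the sample.

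*Proof for oblivious adversaries.* Round each $q_t$ independently and without bias to a nearby point of $\Delta$ whose coordinates are multiples of $1/\lceil\beta^{-1/2}\rceil$. This adds $O(\beta T)$ to its expected loss. Conditioning on the rounding, we may assume a fixed sequence whose base forecasts take at most $K$ values, where $\alpha^{-m}\le K\lesssim\beta^{-m/2}$. Assume $T\ge K\alpha^{-4}\ln T$, and let $\Gamma$ be a sufficiently large constant times $\alpha^2T$.

*Step 1: an active mode.* We first show that on any fixed set of at most $T$ rounds we can guarantee
$$\mathbb E\,\mathrm{Cal}(p)\le\Gamma,\qquad \mathbb E\,\mathrm{Reg}(p)\le\Gamma-\mathrm{Cal}(q).\tag{8}$$
As in [8], we improve the base forecasts by the averaging rule of [6] and then recalibrate.

Probe each round with probability $\alpha^2$. Let $\tilde y_t=\hat y_t/\alpha^2$ on probes and $\tilde y_t=0$ otherwise. Let $q'_t$ be the projection onto $\Delta$ of the average of $\tilde y$ over earlier rounds with the same base forecast, or $q_t$ if there are none.

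Number the occurrences of one base forecast $1,\dots,n$, and let $\bar y_i$ be the running mean of their outcomes. For $i\ge2$,
$$\mathbb E\|y_i-q'_i\|^2\le\|y_i-\bar y_{i-1}\|^2+O(\alpha^{-2}/i).$$
Also $\sum_{i=2}^n(1-1/i)\|y_i-\bar y_{i-1}\|^2=\sum_{i=1}^n\|y_i-\bar y_n\|^2$. With (1), these give
$$\mathbb E\,\mathrm{Reg}(q')\le O(K\alpha^{-2}\ln T)-\mathrm{Cal}(q).$$

On the rounds that are not probes, run Algorithm 1 with $h\asymp\alpha$ and base forecasts $q'$. Given the probes and their signals, this is a fixed sequence. Lemma 5 applies with $S\lesssim\alpha^{-m-2}$, and (8) follows.

*Step 2: an audit.* We next construct a stopping rule that uses $O(\alpha^{-2}\ln^3T)$ probes in expectation. With probability at least $1-T^{-2}$, it has two properties on the rounds since it started:

- $\mathrm{Cal}(q)\lesssim\Gamma\ln T$ up to and including the round in which it stops.
- $\mathrm{Cal}(q)\ge2\Gamma$ if it stops.

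The sampling scheme is Levin's work investment strategy from property testing [17]. For each value $k$ of the base forecast, let $n_k$ be its count so far and $B_k$ its sum of residuals $y_t-k$. Put $x_k=\|B_k\|^2/n_k\le2n_k$, so that $\mathrm{Cal}(q)=\sum_kx_k$.

Let $L$ be a large constant times $\ln T$, and consider the levels $a=L,2L,4L,\dots$ up to $2T$. Select each pair $(k,a)$ independently with probability $P_a=\min(1,La/\Gamma)$. In each round with $q_t=k$, a selected pair requests a probe with probability $L/a$. It estimates $B_k$ by the sum $\hat B_{k,a}$ of $(a/L)(\hat y_t-k)$ over its own requests. Each level makes at most $L^2/\Gamma$ expected requests per round, which gives the bound on probes.

By Bernstein's inequality and a union bound, with high probability
$$\|\hat B_{k,a}-B_k\|\le\sqrt{n_ka}/10$$
for all selected pairs and all times with $n_k\ge a/2$. Call a selected pair *flagged* at a given time if $n_k\ge a/2$ and $\|\hat B_{k,a}\|\ge0.6\sqrt{n_ka}$. Then every selected pair with $x_k\ge a$ is flagged, and every flagged pair has $x_k\ge a/4$.

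At each time, the sets $\{k:x_k\ge a\}$ and $\{k:x_k\ge a/4\}$ are deterministic. Let $\mathcal K$ be one of them, and let $N_{\mathcal K}$ be the number of its members selected at level $a$. By Chernoff's bound, with high probability
$$a|\mathcal K|/2-\Gamma\le aN_{\mathcal K}/P_a\le2a|\mathcal K|+\Gamma$$
for all these sets. Here we use $aL/P_a=\Gamma$ when $P_a<1$; the bound is trivial when $P_a=1$. For large enough $L$, the total failure probability is at most $T^{-2}$.

The audit stops when, at some level, $a/P_a$ times the number of flagged pairs reaches $17\Gamma$. At that time $a\,|\{k:x_k\ge a/4\}|\ge8\Gamma$, so $\mathrm{Cal}(q)\ge2\Gamma$. At earlier times $a\,|\{k:x_k\ge a\}|\le36\Gamma$ at every level, so $\mathrm{Cal}(q)\le KL+O(\Gamma\ln T)\lesssim\Gamma\ln T$. The last round adds at most 2.

*Step 3: doubling the stakes.* Let $J=\lceil\log_2T\rceil$ and $f_j=2^{j-J}$ for $0\le j\le J$. Each phase $j<J$ runs a fresh audit and ends when the audit stops. Phase $J$ runs to time $T$.

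At the start of phase $j$, toss one coin. With probability $f_j$, run a fresh copy of the active mode on the rounds that the audit does not probe. Otherwise announce $q_t$ on those rounds.

The sequence is fixed, so the audits are independent of these coins and of the active modes. Condition on the audits, and suppose they all succeed. Their failure contributes $O(1)$ to both expectations. Let $j^*$ be the last phase started and $N_{\rm aud}$ the number of audit probes. By (1), (8) and Step 2, the conditional expected regret is at most
$$\sum_{j\le j^*}f_j\Gamma-\sum_{j<j^*}2f_j\Gamma+4N_{\rm aud}=f_0\Gamma+4N_{\rm aud},$$
and $f_0\Gamma=O(1)$.

Apart from audit probes, each phase contributes $O(\Gamma\ln T)$ to the expected calibration error. This follows from (8) for active phases, which include phase $J$, and from Step 2 for the others. Altogether, including the rounding,
$$\mathbb E\,\mathrm{Reg}(p)\le O(\beta T+\alpha^{-2}\ln^4T),\qquad \mathbb E\,\mathrm{Cal}(p)\lesssim\alpha^2T\ln^2T+\alpha^{-2}\ln^4T.$$
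Running the procedure with $\alpha/(C\ln T)$ and $\beta/(C\ln T)^2$, for a large constant $C$, completes the proof of Theorem 2. ∎

**Examples** We close by evaluating the formula for several testing policies. For binary outcomes, identify $\Delta$ with $[0,1]$, and suppose the outcome is revealed with probability $\pi(p)$. Then $I_p(\mu,u)=\pi(p)/(2\mu(1-\mu))$, and
$$\Lambda(\epsilon)\asymp\epsilon^{-5}\int_0^1\mu(1-\mu)\,\inf_p\frac{(p-\mu)^2+\epsilon^2}{\pi(p)}\,d\mu.$$

| Feedback | Order of $\Lambda(\epsilon)$ |
|---|---|
| Test exactly when $p\ge\theta$ | $\epsilon^{-3}+\theta^4\epsilon^{-5}$ |
| Test when $p\ge1/2$, otherwise with probability $\rho$ | $\epsilon^{-3}/(\rho+\epsilon^2)$ |
| Test with probability $p^a$, fixed $0\le a<2$ | $\epsilon^{-3}$ |
| Test with probability $p^a$, fixed $a>2$ | $\epsilon^{-5+4/a}$ |
| $m+1$ classes, every outcome revealed | $\epsilon^{-(m+2)}$ |
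| $m+1\ge3$ classes, learn whether the most likely class is correct | $\epsilon^{-(m+4)}$ |
| $m+1$ classes, learn whether a class drawn from $p$ is correct | $\epsilon^{-(m+2)}$ |

In the first row the infimum is $(\theta-\mu)_+^2+\epsilon^2$. In the second it is the smaller of $(1/2-\mu)_+^2+\epsilon^2$ and $\epsilon^2/\rho$. In the fourth it has order $\min(1,\epsilon^2\mu^{-a})$, as one sees by separating $p\le2\mu$ from $p>2\mu$. The sixth mechanism is identifiable and has a blind spot, so (7) bounds its price below on a ball. In the remaining rows, choosing $p=\mu$ matches the general bound $\Lambda(\epsilon)\gtrsim\epsilon^{-(m+2)}$ from (2). For the last row this uses $I_\mu(\mu,u)=\sum_yu_y^2/(1-\mu_y)\ge1$.

Thus, up to logarithms, a fixed positive testing threshold slows the joint convergence of the two criteria of [4] from $T^{-2/3}$ to $T^{-2/5}$. Testing each patient with probability equal to the announced risk leaves the exponent unchanged. For a fixed threshold and fixed small $\alpha$, Theorem 2 shows that the least total expected regret is $\tilde\Theta(T^{1/3})$ against adaptive adversaries and polylogarithmic against oblivious ones.

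These results concern squared loss, guarantees in expectation, and a known mechanism. We do not determine the horizon when $\beta$ is much larger than $\alpha^2$. That range includes calibration with no accuracy requirement, where cancelling old errors changes the exponent even with full feedback [18].
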